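\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\def\Real{\mathbb R}
\def\Comp{\mathbb C}
\def\Int{\mathbb Z}
\def\Circ{\mathbb S}
\def\ii{\mathrm i}
\def\bxi{\boldsymbol\xi}
\def\bc{\mathbf c}
\def\bb{\mathbf b}
\def\bx{\mathbf x}
\def\G{\mathcal G}
\def\V{\mathcal V}
\def\re{\operatorname{Re}}
\def\pf{\noindent{\bf Proof. }}
\def\eop{\hfill$\triangleleft$\medskip}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf Uniform synchronization of identical generators on a periodic trajectory via subharmonic internal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of identical, locally Lipschitz, diffusively-coupled reference generators that are switched on at unrelated times. Their outputs must converge, uniformly in the initial conditions, to a common time shift of a prescribed signal of least period $T$. We show that a copy of the exosystem is in general not enough. With each connected graph we associate an integer $\kappa$, and we prove that each generator, whatever its dimension, must contain an oscillator of period $\kappa T$. For every given graph we construct smooth generators that attain this bound. The integer $\kappa$ equals $N$ for a ring of $N$ nodes, and its maximum over weighted directed graphs with $N$ nodes is $N^{(1/2+o(1))N}$. We also prove that generators whose states synchronize on a periodic orbit, uniformly from all initial phases on that orbit, exist if and only if $\kappa=1$.
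\end{abstract}

\section{Introduction}

According to the internal model principle for synchronization \cite{WSA}, \cite{Wieland}, agents that agree on a trajectory embed a model of a system that produces it. Isidori, Marconi and Casadei \cite{IMC} turned this principle into a design for heterogeneous nonlinear agents. Each agent receives a copy of a nonlinear exosystem, the copies are synchronized by a high-gain coupling, and local regulators make the agents follow their copies. The declared goal is a \emph{nontrivial} consensus trajectory, reached without a leader and uniformly in the initial conditions. Proposition~1 of \cite{IMC} guarantees consensus within a compact set $W$ that is globally asymptotically stable for the exosystem. Such a set always contains an equilibrium \cite{BS}, so agreement on a constant is not excluded. For the Van der Pol oscillator simulated in \cite{IMC}, $W$ has to contain the whole disc bounded by the limit cycle.

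In this paper we determine when $W$ can be replaced by a periodic orbit, and what is needed when it cannot. We keep the reference generators identical, but allow them any dimension, any locally Lipschitz dynamics and any number of exchanged signals. The answer depends on one integer $\kappa$, which we call the \emph{index} of the graph.
\begin{itemize}
\item If generators that are started at unrelated times agree uniformly on a prescribed signal of least period $T$, then each contains an oscillator of period $\kappa T$ (Theorem~\ref{thm:lower}). The index also limits dimension, gain and settling time jointly (Theorem~\ref{thm:cost}).
\item On every given connected graph the period $\kappa T$ suffices (Theorem~\ref{thm:upper}). If the generators start on their free periodic orbit, one exchanged scalar is enough (Proposition~\ref{prop:scalar}).
\item State consensus on a periodic orbit, uniformly from all phases on it, can be achieved exactly when $\kappa=1$ (Theorem~\ref{thm:state}).
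\item The largest index of a weighted directed graph with $N$ nodes is $N^{(1/2+o(1))N}$. This order is reached on graphs whose nonzero Laplacian eigenvalues all equal $1$ (Theorem~\ref{thm:size}).
\end{itemize}
On the three-node ring used in \cite{IMC}, for instance, the internal model must run three times more slowly than the signal it is meant to produce.

Topological obstructions to synchronization are well documented for agents confined to a circle or to another compact manifold \cite{BB}, \cite{SS}, \cite{Markdahl}. Known remedies give almost-global convergence by means of auxiliary variables \cite{SSS}, or uniform convergence by means of hybrid coupling \cite{MBPZ}. Those results do not decide what a smooth generator can do when it may leave the circle and use additional states. To our knowledge, neither the need for a subharmonic nor the exact condition on the graph has been identified before.

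Several ingredients are borrowed. The additivity of winding numbers is the argument by which Eckmann \cite{Eckmann} and Chichilnisky \cite{Chi} exclude continuous symmetric means on the circle. The partitions that define the index come from the theories of anonymous networks \cite{Angluin}, \cite{BV} and of coupled cells \cite{GST}. The Stone--Weierstrass theorem has been applied to message passing in the study of graph neural networks \cite{AL}. The largest indices are obtained from a theorem of Alon and Vu \cite{AV}.

Section 2 defines the index and the problem, and Section 3 proves the lower bounds. Sections 4 and 5 contain the designs for output and for state consensus. Section 6 evaluates the index and gives explicit generators.

\section{Problem statement}

\subsection{Communication graphs and their index}

Let $\G$ be a time-invariant graph on $\V=\{1,\ldots,N\}$, in which $a_{kj}\ge0$ weights the information that $k$ receives from $j\ne k$. Its Laplacian $L=(\ell_{kj})$ is given by $(Lx)_k=\sum_j a_{kj}(x_k-x_j)$. All graphs are \emph{connected} in the sense of \cite{IMC}, that is, some node has a path to every other node. Then $0$ is a simple eigenvalue of $L$ and the other eigenvalues have positive real part. Moreover $e^{-Lt}\to1_N\pi^T$, where $\pi\ge0$, $\pi^TL=0$ and $\pi^T1_N=1$. The spectral projection $1_N\pi^T$ is a polynomial in $L$. For $I\subset\V$ we write $1_I$ for its indicator vector and $\alpha(I)=\sum_{k\in I}\alpha_k$.

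Take two disjoint copies of $\G$, with node sets $\V$ and $\V'$. A partition of $\V\cup\V'$ is called \emph{linking} if
\begin{itemize}
\item the space of vectors that are constant on each cell is invariant under ${\rm diag}(L,L)$;
\item at least one cell meets both $\V$ and $\V'$.
\end{itemize}
A pair $(I,J)$ of subsets of $\V$, one of which may be empty, is a \emph{tie} if $I\cup J'$ is a cell of a linking partition. A vector $\alpha\in\Real^N$ \emph{respects ties} if $\alpha(I)=\alpha(J)$ for every tie. For example, an automorphism $\sigma$ of the weighted graph yields the ties $(\{k\},\{\sigma(k)\})$.

The vector $\pi$ respects ties. Indeed, $(e^{-Lt}1_I,e^{-Lt}1_J)$ stays constant on cells and tends to $(\pi(I)1_N,\pi(J)1_N)$, and some cell meets both copies. Since ties are linear equations with integer coefficients, they also have an integer solution with $\alpha(\V)\ne0$.

\begin{definition}
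The \emph{index} $\kappa=\kappa(\G)$ is the least positive value of $\alpha(\V)$ among the vectors $\alpha\in\Int^N$ that respect ties.
\end{definition}

These values form a subgroup of $\Int$, so all of them are multiples of $\kappa$.

\subsection{Problem formulation}

Let $y^\ast$ be a smooth nonconstant signal of least period $T=2\pi/\omega$, such as the output of an exosystem on a limit cycle. Let $\Circ$ be the unit circle in $\Comp$, and define $Y:\Circ\to\Real$ by $Y(e^{\ii\omega t})=y^\ast(t)$. We consider $N$ identical generators
\begin{equation}\label{gen}
\dot\xi_k=\varphi(\xi_k,\nu_k),\qquad \zeta_k=\rho(\xi_k),\qquad y_k=\vartheta(\xi_k),\qquad
\nu_k=\sum_{j}a_{kj}(\zeta_j-\zeta_k),
\end{equation}
with $\xi_k\in\Real^m$, $\zeta_k\in\Real^p$, $y_k\in\Real$ and $\varphi,\rho,\vartheta$ locally Lipschitz. We write $\bxi=(\xi_1,\ldots,\xi_N)$ and call $\dot\xi=\varphi(\xi,0)$ the \emph{free} generator. The first layer of the controllers of \cite{IMC} has the form (\ref{gen}). That layer is not affected by the agents, so the lower bounds below hold whatever agents are attached to it.

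\begin{definition}\label{def:cons}
The generator \emph{achieves periodic consensus} on $\G$ from a nonempty compact set $\Xi\subset\Real^m$ if

\smallskip\noindent{\rm (i)} $\Xi$ is forward invariant for the free generator;

\smallskip\noindent{\rm (ii)} the positive orbit of $\Xi^N$ under (\ref{gen}) is bounded, and there is a map $\Pi:\Xi^N\to\Circ$ such that
\[
\lim_{t\to\infty}\bigl|y_k(t)-Y(e^{\ii\omega t}\,\Pi(\bxi(0)))\bigr|=0,\qquad k=1,\ldots,N,
\]
uniformly in $\bxi(0)\in\Xi^N$.
\end{definition}

Condition (ii) is the requirement of \cite[Section 2.2]{IMC}, with a shift of $y^\ast$ as consensus trajectory. Condition (i) says that each generator may have run alone, for any length of time, before the network is connected. Without it, one could take a single point as $\Xi$ and no communication would be needed.

\section{A lower bound on the period of the internal model}

A map $\Pi$ defined on a product $X^N$ is called \emph{anonymous} if $\Pi(\bxi)=\Pi(\bxi')$ whenever $(\bxi,\bxi')$ is constant on the cells of a linking partition.

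\begin{lemma}\label{lem:phase}
The map $\Pi$ of Definition~\ref{def:cons} is unique, continuous and anonymous. The function $\Theta(\xi)=\Pi(\xi,\ldots,\xi)$ depends only on the free generator and its output, and along free trajectories
\begin{equation}\label{theta}
\Theta(\xi(t))=e^{\ii\omega t}\Theta(\xi(0)).
\end{equation}
\end{lemma}

\pf Since $T$ is the least period, $d(u,v)=\max_{\gamma\in\Circ}|Y(\gamma u)-Y(\gamma v)|$ is a metric on $\Circ$. This gives uniqueness. The metric is continuous and $\Circ$ is compact, so $d$ induces the usual topology. If the errors in (ii) are at most $\delta$ for $t\ge t^\ast$, then
\begin{equation}\label{cont}
d(\Pi(\bxi),\Pi(\bxi'))\le2\delta+\max_{t^\ast\le t\le t^\ast+T}|y_1(t,\bxi)-y_1(t,\bxi')|.
\end{equation}
Continuity now follows from continuous dependence on initial conditions.

Run two copies of the network side by side. If their joint state is constant on the cells of a linking partition, then so are $\zeta$, $\nu$ and the vector field. By uniqueness of solutions, the joint state remains constant on cells. A cell that meets both copies provides an output common to the two networks, so $\Pi(\bxi)=\Pi(\bxi')$. Finally, equal initial states give $\nu_k\equiv0$, which proves the statements on $\Theta$. \eop

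\begin{lemma}\label{lem:root}
Let $X$ be a compact connected metric space and let $\Pi:X^N\to\Circ$ be continuous and anonymous. Then there is a continuous $c:X\to\Circ$ such that $\Pi(\xi,\ldots,\xi)=c(\xi)^\kappa$.
\end{lemma}

\pf Let $H(X)$ be the group of continuous maps $X\to\Circ$ modulo the maps $e^{\ii g}$ with $g:X\to\Real$ continuous, written additively. Two maps at uniform distance less than $2$ have the same class. The group is torsion free: if $u^n=e^{\ii g}$, then $ue^{-\ii g/n}$ takes finitely many values and hence is constant.

Fix $o\in X$. We first show that every continuous $P:X\times X\to\Circ$ satisfies
\begin{equation}\label{add}
[\xi\mapsto P(\xi,\xi)]=[P(\cdot,o)]+[P(o,\cdot)].
\end{equation}
Put $G(\xi,\eta)=P(\xi,\eta)P(o,o)/(P(\xi,o)P(o,\eta))$. The class of $G(\xi,\cdot)$ is locally constant in $\xi$ and vanishes at $\xi=o$, so it vanishes for all $\xi$. Thus $G(\xi,\cdot)=e^{\ii g(\xi,\cdot)}$ for a unique continuous $g(\xi,\cdot)$ with $g(\xi,o)=0$. For $\xi'$ near $\xi$, uniqueness gives $g(\xi',\cdot)=g(\xi,\cdot)+{\rm Arg}(G(\xi',\cdot)/G(\xi,\cdot))$. Hence $g$ is jointly continuous, and setting $\eta=\xi$ proves (\ref{add}).

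For $I\subset\V$, let $u_I(\xi)$ be the value of $\Pi$ when the nodes in $I$ have state $\xi$ and the others have state $o$. By (\ref{add}) and induction, $[u_I]=\sum_{k\in I}[u_{\{k\}}]$. By anonymity, $u_I=u_J$ for every tie $(I,J)$. The classes $[u_{\{k\}}]$ generate a finitely generated torsion-free group, which we identify with some $\Int^r$. Each of the $r$ coordinates of these classes forms a vector in $\Int^N$ that respects ties, so its sum is a multiple of $\kappa$. Therefore $u_\V=v^\kappa e^{\ii g}$ with $v$ and $g$ continuous, and we take $c=ve^{\ii g/\kappa}$. \eop

\begin{theorem}\label{thm:lower}
Suppose that (\ref{gen}) achieves periodic consensus on $\G$ from $\Xi$. Then on each connected component $X$ of $\Xi$ there is a continuous $c:X\to\Circ$ such that, along free trajectories,
\[
c(\xi(t))=e^{\ii\omega t/\kappa}\,c(\xi(0)).
\]
In particular, the period of every free periodic orbit in $\Xi$ is a multiple of $\kappa T$.
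\end{theorem}

\pf The component $X$ is compact and forward invariant. By the two Lemmas, $\Theta=c^\kappa$ on $X$. By (\ref{theta}), the continuous function $e^{-\ii\omega t/\kappa}c(\xi(t))/c(\xi(0))$ takes values in the $\kappa$-th roots of unity, so it is identically $1$. \eop

A ring with $N$ nodes and unit weights has index $N$ (see Section 6). This has the following consequence for designs that are meant to serve networks of several sizes.

\begin{corollary}
Suppose that $\Xi$ contains a free periodic orbit, or that its interior contains the limit set of a free trajectory in $\Xi$. Then the generator achieves periodic consensus from $\Xi$ on only finitely many such rings. If it does so on all of them up to size $N$, every free period in $\Xi$ is a multiple of ${\rm lcm}(1,\ldots,N)\,T$.
\end{corollary}

\pf Along any loop in $\Xi$, the winding number of $\Theta=c^\kappa$ is a multiple of $\kappa$, and $\Theta$ does not depend on the graph. It is therefore enough to find a loop with nonzero winding number. A periodic orbit is one, by (\ref{theta}). In the second case, two points $\xi(n_1T)$ and $\xi(n_2T)$ with $n_1<n_2$ lie in a ball contained in $\Xi$ on which $\Theta$ stays in a half-plane. Closing the trajectory with a segment gives winding number $n_2-n_1$. The last claim follows from Theorem~\ref{thm:lower}. \eop

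A large index also has a cost in terms of the usual design parameters. Fix $\delta>0$, depending only on $y^\ast$, such that $d(u,v)\le3\delta$ implies $\re(u/v)>0$. We measure network states in the norm $\max_k|\xi_k|$.

\begin{theorem}\label{thm:cost}
Suppose that (\ref{gen}) achieves periodic consensus on $\G$ from a set $\Xi$ contained in a ball of radius $R$, with errors at most $\delta$ for $t\ge t^\ast$. Let $\Lambda$ and $\Lambda_0$ be Lipschitz constants, on the positive orbit of $\Xi^N$, of the vector field of the network and of the output $y_1$. Then
\begin{equation}\label{cost}
m\Bigl[\Lambda(t^\ast+T)+\log\bigl(1+2R\Lambda_0/\delta\bigr)\Bigr]\ge\log\kappa.
\end{equation}
\end{theorem}

\pf Put $\varepsilon=\delta\Lambda_0^{-1}e^{-\Lambda(t^\ast+T)}$. By (\ref{cont}) and Gronwall's inequality, the values of $\Pi$ at two points within distance $\varepsilon$ differ by less than a quarter of a turn.

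Suppose that a free trajectory in $\Xi$ satisfies $|\xi(nT)-\xi(0)|\le\varepsilon$ for an integer $n\ge1$. On the cube $[0,nT]^N$ write
\[
\Pi(\xi(s_1),\ldots,\xi(s_N))=e^{2\pi\ii\,\theta(s)}
\]
with $\theta$ continuous. If $s$ vanishes on $I$, then $\theta(s+nT1_I)-\theta(s)$ is at distance less than $1/4$ from an integer $\alpha(I)$. By continuity this integer does not depend on $s$. For disjoint $I$ and $J$ we get $|\alpha(I\cup J)-\alpha(I)-\alpha(J)|<3/4$, so $\alpha$ is additive and is given by a vector in $\Int^N$.

For a tie $(I,J)$, the functions $\theta(t1_I)$ and $\theta(t1_J)$ agree modulo $1$ and agree at $t=0$. They are therefore equal, and $\alpha$ respects ties. By (\ref{theta}), $\alpha(\V)=n$. Hence $\kappa$ divides $n$.

It follows that, on any free trajectory in $\Xi$, the points $\xi(0),\xi(T),\ldots,\xi((\kappa-1)T)$ are pairwise more than $\varepsilon$ apart. Comparing volumes gives $\kappa\le(1+2R/\varepsilon)^m$, which implies (\ref{cost}). \eop

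If the graph is known, non-identical generators can avoid these bounds by appointing a leader. This is not an option if only the spectrum of $L$ is known.

\begin{proposition}\label{prop:two}
Let $N=2$, $a_{12}=s$ and $a_{21}=1-s$, so that the spectrum of $L$ is $\{0,1\}$. No two locally Lipschitz generators, identical or not, with sets $\Xi_1,\Xi_2$ as in {\rm (i)}, satisfy {\rm (ii)} on $\Xi_1\times\Xi_2$ uniformly in $s\in[0,1]$.
\end{proposition}

\pf As in (\ref{cont}), $\Pi(s,\xi_1,\xi_2)$ would be jointly continuous. Fix $\xi_2$ and a component $X$ of $\Xi_1$. The class of $\Pi(s,\cdot,\xi_2)$ in $H(X)$ is independent of $s$. At $s=1$ the second generator is free, so this map is constant. At $s=0$ the first generator is free, so this map satisfies (\ref{theta}). It must then equal $e^{\ii g}$ with $g$ continuous and $g(\xi_1(t))=g(\xi_1(0))+\omega t$, which is impossible on a compact set. \eop

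\section{Achieving output consensus with the least period}

Fix $\alpha\in\Int^N$ that respects ties and has $\alpha(\V)=\kappa$, and put $\Omega=\omega/\kappa$. If node $k$ carries a free oscillator $c_k\in\Circ$ of frequency $\Omega$, then
\[
\chi(\bc)=\prod_{k}c_k^{\alpha_k}
\]
rotates at frequency $\omega$ and never vanishes. We will let the generators agree on an approximation of $\chi$. The difficulty is that no generator knows which exponent $\alpha_k$ is its own.

From now on states are complex, and smoothness refers to real coordinates. A bold letter denotes the vector in $\Comp^N$ that collects one variable over the network. Products and polynomials act componentwise. We extend $Y$ to a smooth function on $\Comp$ with $Y(z)=Y(z/|z|)$ for $|z|\ge1/4$.

\subsection{Functions that identical generators can evaluate}

A \emph{scheme} consists of integers $n_1,\ldots,n_q$, called its degrees, and polynomials $Q_j(c,\nu_1,\ldots,\nu_{j-1})$ in the listed variables and their conjugates, such that
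\[
Q_j(\gamma c,\gamma^{n_1}\nu_1,\ldots,\gamma^{n_{j-1}}\nu_{j-1})=\gamma^{n_j}Q_j(c,\nu_1,\ldots,\nu_{j-1}),\qquad\gamma\in\Circ.
\]
Here $j$ numbers signals rather than nodes. A scheme defines maps $f_j:\Comp^N\to\Comp^N$ by
\[
f_j(\bc)=Q_j(\bc,-Lf_1(\bc),\ldots,-Lf_{j-1}(\bc)).
\]
The map $f_j$ has \emph{degree} $n_j$, meaning that $f_j(\gamma\bc)=\gamma^{n_j}f_j(\bc)$ for $\gamma\in\Circ$. By induction, $f_j(z1_N)=Q_j(z,0)1_N$ for all $z\in\Comp$.

A \emph{result} of the scheme is a polynomial in $\bc,Lf_1,\ldots,Lf_q$ and their conjugates. Each of its monomials has a degree. A result of degree $n$ is the sum of its monomials of degree $n$, and can be appended to the scheme as a new last term. Two schemes can also be concatenated. Hence the set $\mathcal R$ of all results of all schemes is the smallest algebra that contains $1_N$ and $\bc$ and is closed under conjugation and under $f\mapsto Lf$.

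We use the Stone--Weierstrass theorem in the following form. The closure of a unital self-conjugate algebra of continuous functions on a compact space contains every continuous function that takes equal values at any two points which the algebra does not separate.

Let $K=\Circ^N\cup\{z1_N:|z|\le1\}$, and extend $\chi$ continuously to $K$ by $\chi(z1_N)=z^\kappa$.

\begin{lemma}\label{lem:approx}
There is $F:\Comp^N\to\Comp$, of degree $\kappa$, such that $F1_N\in\mathcal R$ and $|F-\chi|\le1/8$ on $K$.
\end{lemma}

\pf Regard the elements of $\mathcal R$ as scalar functions on $K\times\V$. Suppose that they do not separate $(\bc,k)$ and $(\bc',l)$. Then $c_k=c'_l$. If this number has modulus less than $1$, then $\bc=\bc'$. Otherwise both vectors belong to $\Circ^N$.

In the latter case consider $\{(f(\bc),f(\bc')):f\in\mathcal R\}$. It is a unital subalgebra of $\Comp^{2N}$, and so it is the space of vectors constant on the cells of some partition of $\V\cup\V'$. This space is invariant under ${\rm diag}(L,L)$, and $k$ and $l'$ share a cell. The partition is therefore linking. The vector $(\bc,\bc')$ is constant on its cells. A cell $I\cup J'$ on which it has value $\gamma$ contributes the factor $\gamma^{\alpha(I)-\alpha(J)}=1$ to $\chi(\bc)/\chi(\bc')$. Thus $\chi(\bc)=\chi(\bc')$.

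By Stone--Weierstrass, some $f\in\mathcal R$ has all components within $1/8$ of $\chi$ on $K$. The sum $\tilde f$ of its monomials of degree $\kappa$ is the average of $\gamma^{-\kappa}f(\gamma\bc)$ over $\gamma\in\Circ$. Since $\chi$ has degree $\kappa$, the same bound holds for $\tilde f$. Take $F=\pi^T\tilde f$, and recall that $1_N\pi^T$ is a polynomial in $L$. \eop

\subsection{Design of the generators}

\begin{theorem}\label{thm:upper}
For every connected graph there are a smooth generator and a subspace $Z\subset\Real^m$ of codimension $2$ with the following properties. The free generator has a periodic orbit of least period $\kappa T$ that attracts all of $\Real^m\setminus Z$. Every compact subset of $\Real^m\setminus Z$ is contained in a set $\Xi$ from which periodic consensus is achieved exponentially, and for which $\Xi^N$ is forward invariant for the network.
\end{theorem}

\pf Take a scheme with $f_q=F1_N$, and define the generator by
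\[
\begin{aligned}
\dot c&=(\ii\Omega+1-|c|^2)\,c,\\
\dot x_j&=(\ii n_j\Omega-1)\,x_j+Q_j(c,\nu_1,\ldots,\nu_{j-1}),\qquad j=1,\ldots,q,\\
\zeta&=(x_1,\ldots,x_q),\qquad y=Y(x_q).
\end{aligned}
\]
Let $Z=\{c=0\}$ and $\Xi=\{R_0^{-1}\le|c|\le R_0,\ |x_j|\le R_j\}$. Here $R_0>1$ is arbitrary, and $R_j$ is any number larger than the maximum of $|Q_j|$ allowed in the network by the preceding bounds. Then $\Xi^N$ is forward invariant for the network, and $\Xi$ is forward invariant for the free generator.

Let $c^\ast_k(t)=e^{\ii\Omega t}c_k(0)/|c_k(0)|$, so that $\bc-\bc^\ast\to0$ exponentially. Since $f_j$ has degree $n_j$, the errors $\tilde\bx_j=\bx_j-f_j(\bc^\ast)$ satisfy
\[
\dot{\tilde\bx}_j=(\ii n_j\Omega-1)\tilde\bx_j+O\Bigl(|\bc-\bc^\ast|+\sum_{l<j}|\tilde\bx_l|\Bigr).
\]
By induction they decay exponentially, uniformly on $\Xi^N$. All components of $\bx_q$ thus approach $e^{\ii\omega t}F(\bc^\ast(0))$, whose modulus is at least $7/8$. This proves (ii) with $\Pi=F(\bc^\ast(0))/|F(\bc^\ast(0))|$. Equal initial states give the claim on the free orbit $\{|c|=1,\ x_j=Q_j(c,0)\}$. \eop

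In \cite{IMC} the generators exchange a single scalar. The bound of Theorem~\ref{thm:lower} is attained under this restriction as well.

We will use a standard fact on cascades, with derivatives of norms understood as upper Dini derivatives. If $z_j\ge0$ and $\dot z_j\le-2az_j+C\sum_{l<j}z_l+u$ with $u\ge0$, then for small $\sigma>0$ the sum $V=\sum_j\sigma^jz_j$ satisfies $\dot V\le-aV+u$.

\begin{proposition}\label{prop:scalar}
For every connected graph there is a smooth generator with $p=1$ that achieves periodic consensus from a set $\Xi$ which is a free periodic orbit of least period $\kappa T$.
\end{proposition}

\pf We first place the transmitted signals at different frequencies. Call a scheme \emph{$n$-separated} if its degrees are distinct and exceed $n$. Let $\mathcal S$ be the set of maps $\Circ^N\to\Comp^N$ that, for every $n$, are uniform limits of results of $n$-separated schemes. It is a closed self-conjugate algebra containing $1_N$ and $\bc$, because a second scheme can always be chosen with degrees above those of a first.

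To see that $L\mathcal S\subset\mathcal S$, let $g$ be a monomial result of an $n$-separated scheme. Append the maps $\bc^Mg$ for $2N$ consecutive values of $M$, so large that the scheme stays $n$-separated. If the functions $L(\bc^Mg)$ do not separate $(\bc,k)$ and $(\bc',l)$, then
\[
\sum_j\ell_{kj}\,g_j(\bc)\,c_j^M-\sum_j\ell_{lj}\,g_j(\bc')\,(c'_j)^M=0
\]
for these $M$. The left side is a combination of at most $2N$ geometric sequences with nonzero ratios, so it also vanishes for $M=0$. By Stone--Weierstrass, $Lg$ is a uniform limit of results of the extended scheme. Doing this for each monomial of an approximating result proves the inclusion.

Consequently $\mathcal S$ contains the restrictions to $\Circ^N$ of all elements of $\mathcal R$. Approximate $F1_N$ within $1/8$ and keep the monomials of degree $\kappa$. This yields a scheme with distinct positive degrees, $n_q=\kappa$, and all components of $f_q$ within $1/4$ of $\chi$ on $\Circ^N$. Make each $Q_j$ globally Lipschitz by a smooth cutoff that leaves it unchanged at all arguments arising for $\bc\in\Circ^N$. For $j=1,\ldots,q$ set
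\[
\begin{aligned}
\dot c&=(\ii\Omega+1-|c|^2)\,c,&
\dot x_j&=\ii n_j\Omega x_j+\varepsilon\bigl(Q_j(c,h_1,\ldots,h_{j-1})-x_j\bigr),\\
\dot r&=\ii\omega r+\varepsilon h_q,&
\dot h_j&=\ii n_j\Omega h_j+\nu-\re(h_1+\cdots+h_q),\\
y&=Y(x_q+r),&
\zeta&=\re(x_1+\cdots+x_q+r).
\end{aligned}
\]
The $h_j$ estimate the harmonics of $\nu$, and $r$ performs dynamic averaging as in \cite{SOM}. Let $\Xi=\{|c|=1,\ x_j=Q_j(c,0),\ r=0,\ h_j=0\}$.

Put $\tilde\bx_j=\bx_j-f_j(\bc)$ and $\mathbf v=L(\bx_q+\mathbf r)$. Put also $\mathbf e_j=\mathbf h_j+L\bx_j$ for $j<q$, and $\mathbf e_q=\mathbf h_q+\mathbf v$. Along solutions from $\Xi^N$,
\[
\begin{aligned}
\dot{\tilde\bx}_j&=(\ii n_j\Omega-\varepsilon)\tilde\bx_j+\varepsilon\,O\bigl(\textstyle\sum_{l<j}|\tilde\bx_l|+|\mathbf e|\bigr),\\
\dot{\mathbf v}&=(\ii\omega I-\varepsilon L)\mathbf v+\varepsilon\,O(|\tilde\bx|+|\mathbf e|),\\
\dot{\mathbf e}_j&=\ii n_j\Omega\,\mathbf e_j-\re\textstyle\sum_l\mathbf e_l+\varepsilon\,O(|\tilde\bx|+|\mathbf v|+|\mathbf e|).
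\end{aligned}
\]
The matrix $-L$ is Hurwitz on the range of $L$, where $\mathbf v$ lies. For $\varepsilon=0$ the last system is Hurwitz by LaSalle's principle, because $\frac{d}{dt}|\mathbf e|^2=-2|\re\sum_l\mathbf e_l|^2$ and the frequencies are distinct and positive. Hence there are norms $V$ of $(\tilde\bx,\mathbf v)$ and $E$ of $\mathbf e$, and constants $a,C>0$, all independent of $\varepsilon$, such that
\[
\dot V\le\varepsilon(-aV+CE),\qquad\dot E\le-aE+\varepsilon C(V+E).
\]
For small $\varepsilon>0$, the function $V+\sqrt\varepsilon E$ decays exponentially.

Finally, $\pi^TL=0$ and the zero initial values give $\pi^T\mathbf h_j\equiv0$, and hence $\pi^T\mathbf r\equiv0$. All components of $\bx_q+\mathbf r$ therefore approach $e^{\ii\omega t}\pi^Tf_q(\bc(0))$, whose modulus is at least $3/4$. All states are uniformly bounded, and (ii) holds. \eop

\section{Achieving state consensus on a periodic orbit}

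We now turn to the direct counterpart of \cite[Proposition 1]{IMC}. Given a nonconstant periodic orbit $\Gamma$ of the free generator, let
\[
{\bf\Gamma}=\{\bxi\in\Gamma^N:\xi_1=\cdots=\xi_N\}.
\]

\begin{theorem}\label{thm:state}
For a connected graph the following are equivalent.

\smallskip\noindent{\rm (a)} $\kappa(\G)=1$.

\smallskip\noindent{\rm (b)} Some generator (\ref{gen}) has a periodic orbit $\Gamma$ such that the solutions starting in $\Gamma^N$ converge uniformly to ${\bf\Gamma}$.

\smallskip\noindent{\rm (c)} Some smooth generator, with $p$ unrestricted, has an orbit $\Gamma$ of period $T$ and output $y^\ast$ such that ${\bf\Gamma}$ is asymptotically stable, with $\Gamma^N$ in its domain of attraction.
\end{theorem}

\pf An asymptotically stable compact set attracts compact subsets of its domain uniformly, so (c) implies (b).

Assume (b). Extend a homeomorphism $\Gamma\to\Circ$ to a continuous map $\psi$ from a neighborhood of $\Gamma$ to $\Circ$. For large $t_1$, the map $\Pi(\bxi)=\psi(\sum_k\pi_k\xi_k(t_1,\bxi))$ is defined and continuous on $\Gamma^N$. It is anonymous, because the doubled network preserves constancy on cells and $\pi$ respects ties. Its restriction to the diagonal is a homeomorphism $\Gamma\to\Circ$, with winding number $\pm1$. Lemma~\ref{lem:root} gives (a).

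Assume (a), and take $F$ from Lemma~\ref{lem:approx}. The operation $\partial f(\bc)=\frac{d}{dt}f(e^{-Lt}\bc)|_{t=0}$ sends $\bc$ to $-L\bc$, obeys the product rule, and commutes with $L$ and with conjugation. It therefore maps $\mathcal R$ into itself, and it preserves degrees. Take a scheme with $f_q=-\partial(F1_N)$ and $n_q=1$. Since $f_q(z1_N)=0$, we have $Q_q(z,0)=0$ for all $z$. Consider the network
\begin{equation}\label{state}
\begin{aligned}
\dot\bc&=-L\bc+\varepsilon(\bb-\bc),\\
\dot\bx_j&=\lambda\bigl(Q_j(\bc,-L\bx_1,\ldots,-L\bx_{j-1})-\bx_j\bigr),\qquad j=1,\ldots,q,\\
\dot\bb&=-L\bb+\bx_q+\varepsilon(1_N-\bb\bar\bb)\,\bb.
\end{aligned}
\end{equation}
It has the form (\ref{gen}), with $\zeta$ equal to the whole state and $y=Y(b)$. Its free generator has the circle of equilibria
\[
\Gamma=\{b=c\in\Circ,\ x_j=Q_j(c,0)\}.
\]
The equations commute with the rotations $(c,x_j,b)\mapsto(\gamma c,\gamma^{n_j}x_j,\gamma b)$. Adding $\ii\omega\bc$, $\ii n_j\omega\bx_j$ and $\ii\omega\bb$ to the right sides only rotates each solution by $\gamma=e^{\ii\omega t}$, and turns $\Gamma$ into an orbit of period $T$ with output $y^\ast$. It thus suffices to prove the stability claims for (\ref{state}).

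Let $\mathcal B$ be the set on which the components of $\bc$ and $\bb$ have modulus at most $2$ and those of $\bx_j$ have modulus at most $R_j$. The $R_j$ are chosen recursively so that $|Q_j|<R_j$ on $\mathcal B$. For all $\lambda>0$ and $\varepsilon\ge0$, the bounds on $\bc$ and $\bx_j$ persist as long as the bound on $\bb$ holds.

\smallskip\noindent\emph{Step 1: choice of $\lambda$.} Let $\varepsilon=0$ and start in $\Gamma^N$, so that $\bb(0)=\bc(0)=\bc^0\in\Circ^N$. Then $\bc(t)=e^{-Lt}\bc^0$ stays in the unit polydisc and converges exponentially to $z1_N$, with $z=\pi^T\bc^0$. The $\bx_j$ do not depend on $\bb$ and satisfy their bounds strictly. The errors $\tilde\bx_j=\bx_j-f_j(\bc)$ obey
\[
\dot{\tilde\bx}_j=-\lambda\tilde\bx_j+\lambda\,O\Bigl(\sum_{l<j}|\tilde\bx_l|\Bigr)+O(|\dot\bc|),
\]
with constants independent of $\lambda$ and $\bc^0$. By induction they decay exponentially and $\int_0^\infty|\tilde\bx_j|\,dt=O(1/\lambda)$. Since $f_q(\bc(t))=-\frac{d}{dt}F(\bc(t))1_N$, the vector $\bb$ converges, uniformly in $\bc^0$, to $b_\infty1_N$ with
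\[
b_\infty=z+\int_0^\infty\pi^T\bx_q\,dt=z+F(\bc^0)-F(z1_N)+O(1/\lambda).
\]
Now $|F(z1_N)-z|\le1/8$ because $\kappa=1$, and $|F(\bc^0)-\chi(\bc^0)|\le1/8$. We fix $\lambda$ so large that $\bigl||b_\infty|-1\bigr|\le1/3$ for all $\bc^0$.

\smallskip\noindent\emph{Step 2: a region of attraction independent of $\varepsilon$.} Let
\[
\mathbf w=(L\bc,\ L\bx_1,\ldots,L\bx_{q-1},\ \bx_q,\ L\bb).
\]
The distance of any vector $\mathbf u$ from $1_N\pi^T\mathbf u$ is $O(|L\mathbf u|)$. On $\mathcal B$ we therefore have
\[
|LQ_j|\le C\Bigl(|L\bc|+\sum_{l<j}|L\bx_l|\Bigr),\qquad|Q_q|\le C\sum_{l<q}|L\bx_l|,
\]
and the terms with $\varepsilon$ contribute $O(\varepsilon|\mathbf w|)$ to $\dot{\mathbf w}$. Apart from these last terms, the blocks of $\mathbf w$ form a cascade of exponentially stable systems. Hence there are a norm and constants $a,\varepsilon_0>0$ such that $\frac{d}{dt}\|\mathbf w\|\le-a\|\mathbf w\|$ on $\mathcal B$ for all $\varepsilon\in[0,\varepsilon_0]$. Moreover, while $\beta_k=\bigl||b_k|-1\bigr|\le3/4$,
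\[
\dot\beta_k\le-\tfrac{\varepsilon}{4}\beta_k+C_1\|\mathbf w\|,
\]
with $C_1$ independent of $\varepsilon$.

Let $\mathcal O$ be the set of interior points of $\mathcal B$ at which $\beta_k<1/2$ for all $k$ and $\|\mathbf w\|<a/(4C_1)$. Solutions from $\mathcal O$ keep $\beta_k<3/4$ and so remain in $\mathcal B$. For $0<\varepsilon\le\varepsilon_0$, the quantities $\mathbf w$ and $\beta_k$, and hence $\dot\bb$, decay exponentially. It follows in turn that $\bb\to\gamma1_N$ for some $\gamma\in\Circ$, that $\bc\to\gamma1_N$, and that $\bx_j\to Q_j(\gamma,0)1_N$, all uniformly on $\mathcal O$. The compact invariant set ${\bf\Gamma}$ attracts its neighborhood $\mathcal O$ uniformly, and so it is asymptotically stable.

\smallskip\noindent\emph{Step 3: choice of $\varepsilon$.} By Step 1, when $\varepsilon=0$ there is a time at which all solutions from $\Gamma^N$ lie in the open set $\mathcal O$. Since $\Gamma^N$ is compact, the same is true for small $\varepsilon>0$. Step 2 then gives (c). \eop

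\section{Examples}

\subsection{The size of the index}

If some node receives no information, then $\pi$ is a coordinate vector and $\kappa=1$. If the graph is balanced, that is $1_N^TL=0$, then $1_N=N\pi$ respects ties and $\kappa$ divides $N$. If the graph is vertex-transitive, only constant vectors respect ties, so $\kappa=N$. This covers rings and complete graphs with equal weights.

In general the index is not determined by automorphisms or by eigenvalues. Given a probability vector $\pi$, let $\G_\pi$ be the graph with $a_{kj}=\pi_j$ for $j\ne k$. Its Laplacian $I-1_N\pi^T$ has spectrum $\{0,1,\ldots,1\}$. On these graphs $\nu_k-\nu_j=-(\zeta_k-\zeta_j)$. The difference of two generators of \cite{IMC} thus obeys the error equation of a high-gain observer, and one gain serves all $N$ and all $\pi$.

The ties of $\G_\pi$ are exactly the pairs $(I,J)\ne(\emptyset,\emptyset)$ with $\pi(I)=\pi(J)$. Necessity was shown in Section 2. Conversely, for such a pair ${\rm diag}(L,L)$ maps $(1_I,1_J)$ to $(1_I,1_J)-\pi(I)1_{2N}$. One of $I\cup J'$ and its complement meets both copies, so these sets form a linking partition, once an empty cell is discarded. Two cases are instructive.
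\begin{itemize}
\item For $\pi$ proportional to $(2,2,3,3,3)$, the two sets of a tie contain equally many nodes of each weight. Hence $\alpha=(-1,-1,1,1,1)$ respects ties and $\kappa=1$. Theorem~\ref{thm:state}(c) holds although no node is fixed by all automorphisms.
\item For $\pi$ proportional to $(1,1,2,4,\ldots,2^{N-2})$, the ties force $\alpha_k=\sum_{j<k}\alpha_j$ for $k\ge2$. Hence $\kappa=2^{N-1}$.
\end{itemize}
Probability vectors determined by such equalities were studied in \cite{FO}. To find the worst case we use the theorem of Alon and Vu \cite{AV}: the largest modulus of an entry of the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$ is $n^{(1/2+o(1))n}$.

\begin{theorem}\label{thm:size}
Every connected graph with $N$ nodes has $\kappa\le N^{N/2+1}$. There are graphs $\G_\pi$ with $N$ nodes and $\kappa\ge N^{(1/2-o(1))N}$.
\end{theorem}

\pf The ties form a homogeneous linear system with coefficients in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, its kernel is spanned by integer vectors with entries of modulus at most $N^{N/2}$. One of them has nonzero sum, because $\pi$ is in the kernel. This gives the upper bound.

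For the lower bound, let $A$ be an extremal matrix of order $N-1$. Let $e$ be a coordinate vector such that $x=A^{-1}e$ contains the entry of largest modulus. The kernel of $(A,\,-e)$ is spanned by $(x,1)$. Changing the signs of some columns gives a matrix with entries in $\{0,\pm1\}$ whose kernel is spanned by $v=(|x_1|,\ldots,|x_{N-1}|,1)$. Each of its rows is a tie of $\G_\pi$ for $\pi=v/v(\V)$. An integer vector that respects ties is therefore $\alpha_Nv$ with $\alpha_N\in\Int$. Hence $\kappa\ge v(\V)\ge\max_j|x_j|$. \eop

On the graphs just constructed, the left side of (\ref{cost}) is at least $(\frac12-o(1))N\log N$.

\subsection{Explicit generators}

The simulations of \cite{IMC} use the directed ring with three nodes, whose index is $3$. By Theorem~\ref{thm:state}, no coupling of the form (\ref{gen}) brings three Van der Pol oscillators on this ring, uniformly from all phases on their limit cycle, to a common motion on that cycle. The same waveform is nevertheless obtained from
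\[
\begin{aligned}
\dot c&=(\ii\omega/3+1-|c|^2)\,c,&\zeta&=(c,x),\\
\dot x&=(2\ii\omega/3-1)\,x+c\,(c+\nu_1),&y&=Y(v),\\
\dot v&=(\ii\omega-1)\,v+c\,(x+\nu_2).
\end{aligned}
\]
Indeed, at node $k$ the last factors are $c_{k-1}$ and $x_{k-1}$. Whenever all $c_k(0)\ne0$, we get $x_k-c_kc_{k-1}\to0$ and $v_k-c_1c_2c_3\to0$.

The period $NT$ can also be achieved on all connected balanced graphs with $N$ nodes by one generator with $p=1$. Take
\[
\dot x_j=\ii j\frac{\omega}{N}x_j+\nu,\quad j=1,\ldots,N,\qquad\zeta=\re\sum_jx_j,\qquad\Xi=\{(\gamma,\gamma^2,\ldots,\gamma^N):\gamma\in\Circ\}.
\]
In real coordinates this is $\dot x=Sx+C^T\nu$, $\zeta=Cx$, with $S$ skew-symmetric and $(C,S)$ observable. As in \cite{Tuna}, $S-\lambda C^TC$ is Hurwitz for $\re\lambda>0$, so all states converge exponentially to the free motion of their average. Thus $x_j$ approaches $e^{\ii j\omega t/N}\frac1N\sum_k\gamma_k^j$. Newton's identities provide a polynomial $P$ that maps these $N$ limits to $e^{\ii\omega t}\prod_k\gamma_k$, and $y=Y(P(x))$ achieves periodic consensus.

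\section{Conclusions}

For identical locally Lipschitz generators, the globally attractive set of \cite{IMC} can be replaced by a periodic orbit, reached from all phases on it, precisely on graphs of index one. On the other graphs, uniform agreement on a prescribed periodic output requires an internal model that is slower than the signal by the factor $\kappa$, and this factor suffices. The lower bounds rely on uniform convergence and do not apply to almost-global or hybrid designs. The general constructions use the graph, and Proposition~\ref{prop:two} shows that its spectrum alone cannot give a uniform guarantee. We have not determined the least dimension of the generators, nor whether Theorem~\ref{thm:state}(c) holds with a single exchanged scalar.

\end{document}
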